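# A SHORT PROOF OF CONVERGENCE FOR MARKET-BASED RESOURCE ALLOCATION IN CONNECTION-ORIENTED NETWORKS

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the convergence theorem of Thomas, Teneketzis, and MacKie-Mason (2002) for their auctioneer's algorithm. Agents are price takers, capacities are positive, demands are bounded, and utilities are continuous and strictly concave. The resource bundles that meet the quality requirement of each connection form a nonempty, compact, strictly convex set. We show that the algorithm stops on every price grid. On every sufficiently fine grid, its last price vector induces an allocation that is feasible and within a prescribed distance of a welfare-maximizing one. The proof consists of a walk along a path in a finite graph and one passage to the limit. It uses no duality theorem, Maximum Theorem, or fixed point theorem, and it does not require excess demand to be continuous.

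*Subject classifications:* Networks: pricing. Programming: simplicial algorithms. Economics: resource allocation.

## 1. INTRODUCTION

A network that guarantees Quality of Service (QoS) must decide how many connections to admit and which resources to reserve for each of them. The information needed for these decisions is scattered among users and providers. Prices offer a way to coordinate them without collecting that information, provided that there is a rule for finding the right prices.

Price-directed schemes for networks were studied by Low and Varaiya (1993) and Kelly et al. (1998), among others. Thomas, Teneketzis, and MacKie-Mason (2002), hereafter TTM, treated routes with many links and several resources per link. Their main result (TTM, Theorem 4.1) is that an auctioneer who runs the algorithm of Scarf (1973) comes arbitrarily close to a welfare-maximizing allocation in finitely many steps. Related pricing processes were later developed for routing (Stoenescu and Teneketzis 2002) and for multicast (Stoenescu et al. 2007).

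The proof in TTM, which is the only earlier one we know, has five ingredients:

1. Existence of an optimum, from a continuity result for correspondences and the Maximum Theorem.
2. Existence of equilibrium prices, from Lagrangian duality.
3. Continuity of excess demand, again from the Maximum Theorem.
4. Termination of the algorithm, from Scarf's theory of primitive sets.
5. Optimality of equilibrium allocations.

In this paper we prove the same theorem, for the same algorithm, without the first three ingredients, and we replace the fourth by a direct argument. The idea is to take limits of the market responses that the auctioneer actually observed. One of these responses is feasible. For each resource with a positive limiting price, another response exhausts that resource. Strict concavity and strict convexity force the two limits to use the same amount of it. The feasible limit therefore satisfies complementary slackness and is optimal.

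Several of our tools are classical. The path argument goes back to Lemke and Howson (1964), Scarf (1967), and Cohen (1967). We apply it to the triangulation of Freudenthal (1942), in the manner of Kuhn (1968); Ivanov (2022) explains how this triangulation is related to primitive sets. Taking limits of completely labeled simplices is the method of Knaster et al. (1929). The sufficiency of complementary slackness is the argument of Everett (1963). That argument and our uniqueness argument also appear in TTM (Appendices E and C, respectively).

The contributions of this paper are: (1) a proof that obtains the optimum, the equilibrium prices, and convergence from a single limit; (2) a bound that keeps the final prices from escaping to infinity; and (3) a treatment that covers routes with zero price, where excess demand can be discontinuous.

We state the problem in §2. In §3 we describe the market (§3.1) and prove the theorem (§3.2), and in §4 we comment on the proof. Two elementary propositions are proved in the appendices.

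## 2. PROBLEM FORMULATION

We use the model of TTM with shorter indices. There are $L$ links and $K$ types of resources. We number the $n=LK$ pairs of a link and a resource type by $m=1,\dots,n$, and call each pair a *resource*. Resource $m$ has capacity $R_m>0$.

An index $a$ from a finite set $\mathbf A$ denotes a user together with one of that user's connection types. The resources on the route of $a$ form a set $\mathbf E_a\subseteq\{1,\dots,n\}$. The network admits $x_a\in[0,B]$ connections of type $a$, where $B<\infty$, and reserves a bundle $r^a\in\mathbf F^a\subset\mathbb R^n_+$ for each of them. The set $\mathbf F^a$ consists of the bundles that meet the QoS requirement, and its members vanish outside $\mathbf E_a$. User $i$ has utility $u_i(x^i)$, where $x^i$ lists that user's components of $x$. We assume the following.

**ASSUMPTION (A1).** *Each $u_i$ is continuous and strictly concave.*

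**ASSUMPTION (A2).** *Each $\mathbf F^a$ is nonempty, compact, and strictly convex: every proper convex combination of two distinct points of $\mathbf F^a$ is interior to $\mathbf F^a$ in $\mathbb R^{\mathbf E_a}$.*¹

Let $\mathbf X=[0,B]^{\mathbf A}$. An *allocation* is a point $y=(x,r)$ of the compact set $\mathbf Y=\mathbf X\times\prod_a\mathbf F^a$. Its welfare, resource demand, and excess demand are

$$U(x)=\sum_i u_i(x^i),\qquad d(y)=\sum_a x_a r^a\geqslant0,\qquad z(y)=d(y)-R.$$

The function $U$ is continuous and strictly concave on $\mathbf X$. We call $y$ *feasible* if $z(y)\leqslant0$. The problem to be solved is

$$\max_{y\in\mathbf Y}\ U(x)\quad\text{subject to}\quad z(y)\leqslant0. \tag{MAX 1}$$

## 3. A COMPETITIVE MARKET

### 3.1. Description of the Market

**Providers and Users.** Given resource prices $\lambda\in\mathbb R^n_+$, resource providers offer the capacities $R$. Service providers choose a cheapest bundle $r^a$ for each type $a$ and sell the connection at its cost $\lambda\cdot r^a$. Each user maximizes utility less expenditure. Since the users' problems are separate, the outcome is an allocation $y=(x,r)$ such that

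$$\lambda\cdot r^a\leqslant\lambda\cdot s\qquad\text{for all }a\in\mathbf A,\ s\in\mathbf F^a, \tag{1}$$

$$U(x)-\sum_a x_a\,\lambda\cdot r^a\ \geqslant\ U(x')-\sum_a x'_a\,\lambda\cdot r^a\qquad\text{for all }x'\in\mathbf X. \tag{2}$$

We call any such allocation a *response* to $\lambda$. Responses exist by compactness. Because $x'\geqslant0$, (1) and (2) imply that every response satisfies

$$U(x)-\lambda\cdot z(y)\ \geqslant\ U(x')-\lambda\cdot z(y')\qquad\text{for all }y'=(x',r')\in\mathbf Y. \tag{3}$$

**Auctioneer.** The algorithm is that of TTM (Appendix B). Fix an integer $D\geqslant1$. A *column* is a vector $v=(v_0,\dots,v_n)$ of integers with sum $D$. It receives a label $\nu(v)\in\{0,\dots,n\}$ by the first of the following rules that applies.

1. If $v$ has a negative entry, $\nu(v)$ is the index of the first such entry.
2. If $v$ has a zero entry, $\nu(v)$ is the index of the first such entry.
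3. The auctioneer announces $\lambda(v)=(v_1,\dots,v_n)/v_0$ and observes the excess demand $z$ of the response.² If $z\leqslant0$, then $\nu(v)=0$. Otherwise $\nu(v)$ is the first $m$ with $z_m>0$.

The auctioneer maintains a matrix with columns $v^0,\dots,v^n$. To *replace* $v^c$ is to substitute $v^{c-1}+v^{c+1}-v^c$ for it, with superscripts taken modulo $n+1$.³ Let $e_0,\dots,e_n$ be the unit vectors. The initial matrix $M_0$ has columns

$$b^c=(D+1)e_0-e_c,\qquad c=0,\dots,n,$$

whose labels are $1,1,2,\dots,n$. The first step replaces $b^1$. Whenever the new column has label $0$, the algorithm stops. Otherwise it replaces the other column that has the same label as the new one.

### 3.2. Analysis of the Market

**3.2.1. Preliminaries.** Apart from the initial labels, we need only two facts about the labeling. Both are immediate from the rules.

**(L1)** If $v$ has a negative entry, then $v_{\nu(v)}<0$.

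**(L2)** If $\nu(v)=m$ and $v_m>0$, then $v_0>0$ and the price vector $\lambda(v)\geqslant0$ was announced. Its response satisfies $z\leqslant0$ if $m=0$, and $z_m\geqslant0$ if $m\geqslant1$.

**3.2.2. Convergence of the Auctioneer's Algorithm.** The following is Theorem 4.1 of TTM, with its quantifiers written out.

**THEOREM 3.1.** *In the model of §2, under (A1) and (A2), the algorithm stops after finitely many steps for every $D\geqslant1$. Moreover, for every $\epsilon>0$ there is a $D_0$ such that the following holds for all $D\geqslant D_0$. The last column brought in is announced as a price vector, and the response to it is feasible and lies within distance $\epsilon$ of a solution of (MAX 1).*

**PROOF.** We use two propositions, which are proved in Appendices A and B.

**PROPOSITION 3.1.** *For every $D\geqslant1$ the algorithm stops. The final matrix has one column with each of the labels $0,\dots,n$. At least one of its columns is nonnegative, and any two of them differ by at most $1$ in each entry.*

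**PROPOSITION 3.2.** *Let $y=(x,r)$ and $y'=(x',r')$ be responses to the same $\lambda\geqslant0$. Then $x=x'$, and $r^a=r'^a$ whenever $\mathbf E_a$ contains a resource with a positive price. Consequently, $z_m(y)=z_m(y')$ whenever $\lambda_m>0$.*

Proposition 3.1 gives the first assertion. Let $w^m$ be the column with label $m$ in the final matrix, so that $w^0$ is the last column brought in. These columns depend on $D$.

If the second assertion failed for some $\epsilon$, it would fail along a sequence $D\to\infty$. It therefore suffices to show that every such sequence has a subsequence along which $\lambda(w^0)$ is announced and the responses are feasible and converge to a solution of (MAX 1). We do this in three steps.

**(i) The final columns have a common limit.** The nonnegative column of the final matrix, divided by $D$, lies in the unit simplex. Pass to a subsequence along which it converges to a point $q$ of the simplex. Since the columns differ by at most $1$ in each entry,

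$$w^m/D\to q\qquad\text{for all }m=0,\dots,n.$$

Let $J=\{m:q_m>0\}$, which is nonempty. For $m\in J$ and large $D$ we have $w^m_m>0$. By (L2), the prices $\lambda(w^m)$ were announced, and the response $y^m$ satisfies

$$z(y^0)\leqslant0\quad\text{if }m=0,\qquad\qquad z_m(y^m)\geqslant0\quad\text{if }m\geqslant1. \tag{4}$$

**(ii) The prices stay bounded.** We show that $0\in J$. Let $W=\max_{\mathbf X}U-U(0)$. Taking $x'=0$ in (2) shows that $\lambda\cdot d(y)\leqslant W$ for every response $y$ to $\lambda$. Suppose that $J$ contains an index $m\geqslant1$. Then $d_m(y^m)\geqslant R_m$ by (4), so

$$\frac{w^m_m}{w^m_0}\,R_m\ \leqslant\ \lambda(w^m)\cdot d(y^m)\ \leqslant\ W.$$

Multiplying by $w^m_0/D$ and passing to the limit gives $0<q_mR_m\leqslant Wq_0$, whence $q_0>0$. If $J$ contains no such index, then $J=\{0\}$. Thus $0\in J$ in both cases.

It follows that, for large $D$, the price vector $\lambda(w^0)$ is announced and its response $y^0$ is feasible. Also, for every $m\in J$,

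$$\lambda(w^m)\to\bar\lambda:=(q_1,\dots,q_n)/q_0.$$

**(iii) The limiting allocation is optimal.** Since $\mathbf Y$ is compact, we may pass to a further subsequence along which $y^m\to\bar y^m$ for every $m\in J$. Conditions (1), (2), and (4) are weak inequalities between continuous functions, so they hold in the limit. Hence every $\bar y^m$ is a response to the same vector $\bar\lambda$, and the allocation $\bar y:=\bar y^0=(\bar x,\bar r)$ is feasible.

If $\bar\lambda_m>0$, then $m\in J$, and Proposition 3.2 gives

$$0\ \geqslant\ z_m(\bar y)\ =\ z_m(\bar y^m)\ \geqslant\ 0.$$

Therefore $\bar\lambda\cdot z(\bar y)=0$. For any feasible $y'=(x',r')$, inequality (3) now yields

$$U(x')\ \leqslant\ U(x')-\bar\lambda\cdot z(y')\ \leqslant\ U(\bar x)-\bar\lambda\cdot z(\bar y)\ =\ U(\bar x).$$

So $\bar y$ solves (MAX 1), and $y^0\to\bar y$ along the subsequence. □

## 4. CONCLUSIONS—REFLECTIONS

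We have proved the convergence of the auctioneer's algorithm directly from its labeling and replacement rules. Four points deserve comment.

**(1) Assumptions and by-products.** TTM also assume that utilities are differentiable and locally nonsatiated. We use neither property. The existence of a solution $\bar y$ and of equilibrium prices $\bar\lambda$ follows from Step (iii). When (MAX 1) has several solutions, the nearby one in Theorem 3.1 may depend on $D$; the proof also gives a sequence of grids along which the allocations converge to a single solution.

**(2) Zero prices.** Avoiding continuity does more than save space. Proposition 4.1 of TTM states that the response is a continuous function of $\lambda$, and this can fail where all prices on a route vanish. Take one link, two resources, and one connection type, with $u(x)=\log(1+x)$ and $\mathbf F$ the unit disc centered at $(2,2)$. For small $\lambda\neq0$ the response is

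$$x=B,\qquad r=(2,2)-\lambda/\|\lambda\|.$$

Neither $r$ nor $z$ has a limit as $\lambda\to0$. Our proof is unaffected, because it compares two responses only at resources with a positive limiting price.

**(3) The labeling rule.** In §4.2.1 of TTM the labels are described slightly differently. There the market is also consulted at prices with zero entries, and $z_m\geqslant0$ takes the place of $z_m>0$. Once a response is fixed for each price vector, that rule also satisfies (L1) and (L2). If it gives $b^0$ the label $1$, our proof applies unchanged. Otherwise it gives $b^0$ the label $0$. The response to $\lambda=0$ is then feasible, hence optimal by (3), and no step is needed.

**(4) Choosing the grid.** By (3), the welfare of a feasible response $y$ to $\lambda$ falls short of the optimum by at most $-\lambda\cdot z(y)$, the value of the unsold resources. The auctioneer observes this number, and by Step (iii) its final value tends to zero as $D\to\infty$. Doubling $D$ until the last response is feasible and this value is below a given positive tolerance therefore certifies near-optimal welfare in finitely many steps. No knowledge of the utilities is required.

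## APPENDIX A

### Proof of Proposition 3.1

Let $g_m=e_m-e_{m+1}$ for $m=0,\dots,n$, with subscripts modulo $n+1$. A *cell* is a cyclically ordered list of $n+1$ columns whose successive differences are $g_0,\dots,g_n$ in some order. We identify matrices that differ by a cyclic shift of their columns, which does not affect the replacement rule. Cells have three properties.

**(C1)** $M_0$ is a cell, and it is the only cell with columns $b^0,\dots,b^n$. Indeed, $b^{c'}-b^c=e_c-e_{c'}$ is one of the $g_m$ exactly when $c'\equiv c+1$.

**(C2)** Two columns of a cell differ by at most $1$ in each entry. Indeed, in one trip around the cell, each entry rises by $1$ once and falls by $1$ once.

**(C3)** Replacing a column interchanges the two differences next to it. The result is thus a cell, and it is a different cell because the sum of the columns changes. Replacing the new column restores the old cell.

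Call a cell *admissible* if it has a nonnegative column and its labels include $1,\dots,n$. By (C2), there are finitely many admissible cells. Call a column of such a cell *spare* if the other $n$ columns carry the labels $1,\dots,n$. There is one spare column if the label $0$ is present. Otherwise there are two, namely the pair with equal labels.

Call a spare column *open* if one of the other $n$ columns is nonnegative. In $M_0$ the spare columns are $b^0$ and $b^1$, and only $b^1$ is open.

We claim that $b^0$ in $M_0$ is the only spare column of an admissible cell that is not open. Let $v$ be spare and not open, so that $v$ is the only nonnegative column of its cell. For $m=1,\dots,n$, let $w^m$ be the column with label $m$ among the other $n$. It has a negative entry, so $w^m_m\leqslant-1$ by (L1). By (C2), entries $1,\dots,n$ of every column of the cell are at most $0$. Hence $v=De_0=b^0$, and (C2) then gives $w^m_0\leqslant D+1$. These bounds say that $w^m\leqslant b^m$ in every entry. Both columns have sum $D$, so $w^m=b^m$. By (C1) the cell is $M_0$, which proves the claim.

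Replacing an open column yields an admissible cell in which the new column is open, since the other $n$ columns are unchanged. By (C3), these replacements are the edges of a finite undirected graph on the admissible cells. The degree of a cell is its number of open columns. By the claim, $M_0$ and the cells containing the label $0$ have degree one, and all other cells have degree two. The component of $M_0$ is therefore a path whose other end contains the label $0$.

The algorithm starts along this path. It never turns back, because it never replaces the column that it has just brought in. So it reaches the other end and stops there. That cell is admissible, contains the label $0$, and satisfies (C2). □

## APPENDIX B

### Proof of Proposition 3.2

By (1), $\lambda\cdot r^a$ and $\lambda\cdot r'^a$ both equal $p_a:=\min_{s\in\mathbf F^a}\lambda\cdot s$. By (2), both $x$ and $x'$ maximize the strictly concave function $\xi\mapsto U(\xi)-\sum_a p_a\xi_a$ on the convex set $\mathbf X$. Hence $x=x'$.

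Let $\lambda_m>0$ and $m\in\mathbf E_a$. If $r^a\neq r'^a$, their midpoint costs $p_a$ and, by (A2), is interior to $\mathbf F^a$. Slightly lowering its $m$th coordinate gives a bundle in $\mathbf F^a$ that costs less than $p_a$, a contradiction. Hence $r^a=r'^a$.

Finally, $r^a_m=r'^a_m=0$ when $m\notin\mathbf E_a$. So if $\lambda_m>0$, then $x_ar^a_m=x'_ar'^a_m$ for every $a$. Summing over $a$ gives $z_m(y)=z_m(y')$. □

## ENDNOTES

1. Interiors are taken in the coordinates of the route because all other coordinates are zero (TTM, Endnote 2). A set that is strictly convex with interiors taken in $\mathbb R^n$, and that vanishes outside $\mathbf E_a$, is also strictly convex in our sense.
2. These prices are strictly positive, so the response is unique by Proposition 3.2.
3. TTM write "modulo $LK$." The matrix has $LK+1$ columns, and the intended operation is Scarf's cyclic replacement.
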